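\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bQ}{\boldsymbol Q}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\bgam}{\boldsymbol\gamma}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\hT}{\widehat T_n}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]

\begin{document}

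\begin{center}
\Large\bf A standard normal pivot for high-dimensional\\ cross-covariance under arbitrary covariance structures
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we study inference on the squared Frobenius norm $\Delta$ of the cross-covariance matrix of two random vectors.
Yata and Aoshima proved that their extended cross-data-matrix (ECDM) estimator is asymptotically normal in a factor model, provided that one vector has no strongly spiked eigenvalue and $\Delta$ is close to zero.
From the terms of that estimator we build a statistic $Z_n(d)$, decreasing in $d$.
Under moment conditions alone, $Z_n(\Delta)$ is asymptotically standard normal for all dimensions, all eigenvalues and all values of $\Delta$.
This includes cases in which the law of the estimator is not normal and cannot be estimated consistently.
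Under the earlier assumptions, $Z_n$ is equivalent to the original statistic, so no power is lost.
We obtain asymptotically exact tests, and asymptotically exact confidence intervals whose length has the order of the standard deviation of the estimator.\\[2mm]
{\small\textbf{Keywords:} Correlation test; Cross-data-matrix methodology; Pivot; Similar test; Stein identity; Strongly spiked eigenvalues}
\end{abstract}

\section{Introduction}

Let $\bx_j=(\bx_{1j}^T,\bx_{2j}^T)^T$, $j=1,\dots,n$, with $n\ge4$, be i.i.d.\ random vectors.
The block $\bx_{ij}$ has dimension $p_i$, unknown mean $\boldsymbol\mu_i$ and unknown nonzero covariance matrix $\bSig_i$.
Put $\bSig_*=\mathrm{Cov}(\bx_{1j},\bx_{2j})$ and $\Delta=\|\bSig_*\|_F^2$.
The dimensions and the distribution may vary with $n$, and limits are taken as $n\to\infty$.
We are interested in confidence intervals for $\Delta$ and in the hypotheses
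\begin{equation}\label{hyp}
H_0:\Delta\le d_0\quad\mbox{vs.}\quad H_1:\Delta>d_0 .
\end{equation}
For $d_0=0$, the null hypothesis says that the two blocks are uncorrelated.

Yata and Aoshima \cite{YA} estimated $\Delta$ without bias by a statistic $\hT$ from the {\it extended cross-data-matrix (ECDM) methodology}.
Their main result, Theorem 3.2, states that
\[
(\hT-\Delta)/\delta\Rightarrow N(0,1),\qquad \delta=\{2\tr(\bSig_1^2)\tr(\bSig_2^2)\}^{1/2}/n .
\]
It needs a factor model, the absence of a strong spike in one block, and $\Delta=O(\delta)$.

Li and Chen \cite{LC} and Han and Shen \cite{HS} proved non-null central limit theorems for related statistics, under conditions on the eigenvalues.
Iwana et al.\ \cite{IYIA} gave an ECDM test of $\Delta=0$ in a strongly spiked model.
For null hypotheses in other quadratic problems, Wang and Xu \cite{WX} calibrated a test under arbitrary covariances by randomization, and Kim and Ramdas \cite{KR} obtained a normal null limit by sample splitting, at some cost in power.
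The most general non-null result that we know is due to Huang et al.\ \cite{HLDG}, who approximated a U-statistic of degree two by a linear-quadratic form in Gaussian variables.
It does not provide a pivot, because the linear coefficients cannot in general be estimated consistently; see Section 6.
For exchangeable arrays, Le Minh \cite{LM} recently described where inference by ordinary studentization ceases to be valid.

We show that both the eigenvalue condition and the condition on $\Delta$ can be removed while the limit $N(0,1)$ is kept.
For Gaussian data, for example, our statistic satisfies
\begin{equation}\label{unif}
\sup_{p_1,p_2}\ \sup_{\boldsymbol\mu,\bSig}\ \sup_z\,|P\{Z_n(\Delta)\le z\}-\Phi(z)|\to0,
\end{equation}
where $\Phi$ is the standard normal distribution function.
It also detects deviations from $\Delta$ at the same rate as $\hT$.
We are not aware of an earlier pivot with these properties.
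The key step is an exact result, valid in every dimension, on the squared length of a normal mean under unequal variances.
Producing similar tests from a differential operator is an idea of Wijsman \cite{W}; see also Linnik \cite{L}.
Our contribution is a choice of function that makes these tests nested in both the level and the hypothesis, consistent at the right rate, and free of loss in the normal regime.

Section 2 lists the assumptions.
Section 3 constructs the pivot and states the main theorem.
Section 4 treats the test of (\ref{hyp}), Section 5 gives applications to estimation, and Section 6 works out an example.
All proofs are in the Appendix.

\section{Assumptions}

Let $\ip{\cdot,\cdot}$ be the Frobenius inner product, and put
\[
\bY_j=(\bx_{1j}-\boldsymbol\mu_1)(\bx_{2j}-\boldsymbol\mu_2)^T-\bSig_* .
\]
We suppose that $0<E\|\bY_1\|_F^2<\infty$ for each $n$, and write $\cV$ for the covariance operator of $\bY_1$.
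Let $\Psi=\tr(\bSig_1^2)\tr(\bSig_2^2)$, $\Upsilon=\tr(\bSig_1\bSig_*\bSig_2\bSig_*^T)$ and
\[
K^2=\frac{4\ip{\bSig_*,\cV\bSig_*}}{n}+\frac{2\tr(\cV^2)}{n^2}.
\]
Further, let $\varphi(x)=\min(x^2,|x|^3)$ and
\[
g(\bY)=\frac{2\ip{\bSig_*,\bY}}{nK},\qquad
h(\bY,\bY')=\frac{2\ip{\bY,\bY'}}{n^2K},\qquad
H(\bY)=\frac{4\ip{\bY,\cV\bY}}{n^3K^2}.
\]
We use a non-degeneracy condition and a Lindeberg condition:
\begin{description}
\item[(C-i)] $\Upsilon+\Psi/n^2=o(n^2K^2)$;
\item[(C-ii)] $nE\varphi(g(\bY_1))+nE\varphi(H(\bY_1)^{1/2})+n^2E\varphi(h(\bY_1,\bY_2))\to0$.
\end{description}
The next condition is not needed for validity. It describes the regime in which $\hT$ itself is asymptotically normal.
\begin{description}
\item[(C-iii)] $\lambda_{\max}(\cV)=o(nK)$.
\end{description}

We recall the assumptions of \cite{YA} with their original labels.
\begin{description}
\item[(A-ii)] $\bx_{ij}=\boldsymbol\mu_i+\sum_r\bgam_{ir}w_{rj}$ for finitely many standardized factors $w_{rj}$. The numbers $M_r=\Var(w_{rj}^2)$ are uniformly bounded. Mixed moments of distinct factors factorize when each exponent is at most 4 and the total degree is at most 8.
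\item[(A-iii)] $\min_{i=1,2}\tr(\bSig_i^4)/\tr(\bSig_i^2)^2\to0$.
\item[(A-v)] $\Delta=O(\delta)$.
\end{description}

\begin{pro}\label{models}
Conditions (C-i) and (C-ii) hold in each of the following cases.
\begin{itemize}
\item[(a)] (A-ii), (A-iii) and (A-v) hold.
\item[(b)] (A-ii) holds, the variables $w_{rj}^4$ are uniformly integrable, and the $M_r$ are bounded away from zero.
\item[(c)] $\bx_j=\boldsymbol\mu+R_j\boldsymbol z_j$, where $\boldsymbol z_j$ is $N(\boldsymbol 0,\bSig)$ and $R_j$ is independent of $\boldsymbol z_j$, with a fixed law satisfying $ER_j^2=1$ and $ER_j^4<\infty$.
\end{itemize}
In each case (A-iii) implies (C-iii). In case (a), $K/\delta\to1$.
\end{pro}

Cases (b) and (c) do not restrict the dimensions or the covariance matrix.
Case (c) includes the Gaussian law and the multivariate $t$-laws with more than four degrees of freedom.

\section{A pivot by the ECDM methodology}

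\subsection{The estimator and its Gaussian counterpart}

For each pair $i<j$, the ECDM methodology divides $\{1,\dots,n\}$ into a set of size $n_{(1)}=\lceil n/2\rceil$ containing $i$ and a set of size $n_{(2)}=n-n_{(1)}$ containing $j$.
One may use the rule of \cite{YA} or any other nonrandom rule.
Let $\overline\bx_{l(1)}$ and $\overline\bx_{l(2)}$ be the means of block $l$ over these two sets. Put
\[
k_{ij}=\frac{n_{(1)}n_{(2)}}{(n_{(1)}-1)(n_{(2)}-1)}\prod_{l=1}^2(\bx_{li}-\overline\bx_{l(1)})^T(\bx_{lj}-\overline\bx_{l(2)}).
\]
The estimator $\hT$ is the average of the $k_{ij}$, $i<j$.

\begin{lem}\label{rem}
Assume (C-i), and let $r_{ij}=k_{ij}-\ip{\bSig_*+\bY_i,\bSig_*+\bY_j}$.
Then, uniformly in real weights $t_{ij}$,
\[
E\Big(\sum_{i<j}t_{ij}r_{ij}\Big)^2=o(n^2K^2)\sum_{i<j}t_{ij}^2 .
\]
In particular, $\Var(\hT)/K^2\to1$.
\end{lem}

Given finitely many numbers $\lambda_k\ge0$, not all zero, real numbers $\beta_k$, and independent standard normal variables $N_k$, define
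\begin{equation}\label{gauss}
\begin{gathered}
G=\sum_k\{\lambda_k(N_k^2-1)+\beta_kN_k\},\qquad G_k=\beta_k+2\lambda_kN_k,\\
J_l=\sum_k\lambda_k^{l-1}G_k^2,\qquad \sigma^2=2\sum_k\lambda_k^2,\qquad \kappa=8\sum_k\lambda_k^3,\qquad v=\max_k\lambda_k .
\end{gathered}
\end{equation}
Write $J=J_1$ and $\omega=(J_1,J_2,J_3,J_4,\sigma,\kappa,v)$.
In the Gaussian counterpart of our problem, the $\lambda_k$ are the eigenvalues of $\cV/n$, with orthonormal eigenvectors $\boldsymbol u_k$, and $\beta_k=2\lambda_k^{1/2}\ip{\bSig_*,\boldsymbol u_k}$.
Then $\Var(G)=K^2$.

Let $\bA$ be the symmetric $n\times n$ matrix with zero diagonal and entries $A_{ij}=(k_{ij}-\hT)/n^2$ for $i<j$.
With $\one=(1,\dots,1)^T$, define the sample version $\widehat\omega$ by
\[
\widehat J_l=4\,\one^T\bA^{l+1}\one,\qquad \widehat\sigma^2=2\tr(\bA^2),\qquad \widehat\kappa=8\tr(\bA^3),\qquad \widehat v=\|\bA\|_{\rm op}.
\]
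We also need one auxiliary variable $U$ in $(0,1)$.
It may be uniform and independent of the data.
To avoid external randomization, one may instead take
\begin{equation}\label{U}
U=\Phi\big(\be_0^T\bA\one/\|\bA\one\|\big),\qquad \be_0=(1,-1,1,-1,\dots)^T,
\end{equation}
with $0/0=0$.
Our results hold for both choices unless we say otherwise.

For tight sequences of random vectors, write $\xi_n\approx\xi_n'$ if the difference of their characteristic functions tends to zero pointwise.
Such sequences have the same weak limits along subsequences.

\begin{lem}\label{joint}
Assume (C-i) and (C-ii), and scale the data so that $K=1$. Then
\[
(\hT-\Delta,\ \widehat\omega,\ U)\approx(G,\ \omega,\ U_0),
\]
where $U_0$ is uniform on $(0,1)$ and independent of the $N_k$.
In every weak limit, $J>0$ almost surely.
\end{lem}

\noindent{\bf Remark 1.}
The first coordinate of Lemma \ref{joint} is an invariance principle of the kind proved in \cite{Ro,HLDG}, and we use the same replacement method.
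The lemma does not assert that $\widehat\omega$ is consistent for anything.
In general the $J_l$ stay random in the limit and depend on $G$.

\subsection{An exact pivot in the Gaussian model}

Call a vector $\omega$ {\it admissible} if
\[
J\ge0,\qquad 0<v\le\sigma,\qquad |\kappa|\le4v\sigma^2,\qquad |J_{l+1}|\le v^lJ\quad(l=1,2,3).
\]
The vector $\omega$ in (\ref{gauss}) is admissible, and so is $\widehat\omega$ whenever $\bA\ne\boldsymbol O$.
Put $s=(J+\sigma^2)^{1/2}$ and $\tau=J-\sigma^2$.
For a function $\psi(q,J)$, which may involve $\sigma$ and $v$ as parameters, let
\begin{align*}
\cL\psi&=q\psi-\tau\,\partial_q\psi+\cR\psi,\\
\cR&=(\kappa-4J_2)\partial_J+J_2\partial_q^2+8J_3\partial_q\partial_J+16J_4\partial_J^2 .
\end{align*}

\begin{lem}\label{stein}
Let $\psi$ be bounded, with bounded continuous derivatives up to order two.
Then $E\{(\cL\psi)(G,J)\}=0$ in the model (\ref{gauss}).
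\end{lem}

Thus $u+\cL\psi$ is a test of exact size $u$, provided that it takes values in $[0,1]$.
We build $\psi$ from two pieces.

The first piece is a smoothed normal test.
For $0<u<1$, $\varepsilon>0$ and $y\in\mathbb R$, put $\nu=\Phi(-y)$ and
\begin{align*}
f_\varepsilon(u,y)&=u+2\sum_{j\ge1}e^{-\varepsilon j}\,\frac{\sin(\pi ju)\cos(\pi j\nu)}{\pi j},\\
\eta_\varepsilon(u,y)&=\frac{2}{\Phi'(y)}\sum_{j\ge1}e^{-\varepsilon j}\,\frac{\sin(\pi ju)\sin(\pi j\nu)}{(\pi j)^2}.
\end{align*}
Termwise differentiation gives Stein's equation \cite{S} in the form $y\eta_\varepsilon-\partial_y\eta_\varepsilon=f_\varepsilon-u$.

The second piece approaches its limits slowly, and its slope will absorb all correction terms.
With $\Lambda(t)=1/(1+e^{-t})$, $t=\Lambda^{-1}(u)$ and $a=\arsinh x$, put
\[
\bar f(u,x)=\Lambda(t+a),\qquad \bar\eta(u,x)=2\Lambda(-t)\Lambda(-a)\Lambda(t+a).
\]
Then $x\bar\eta=\bar f-u$.

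Fix a smooth nondecreasing function $\zeta$ equal to 0 on $(-\infty,1/8]$ and to 1 on $[1/4,\infty)$.
For a constant $B\ge2$, set
\begin{gather*}
\varepsilon=B(v/s)^{1/5},\qquad \chi=(1-\varepsilon)_+^3\,\zeta(\tau/s^2)\,\zeta(1-v^2q^2/s^4),\\
\psi_1=\tau^{-1/2}\eta_\varepsilon(u,q/\tau^{1/2}),\qquad \psi_2=(Bs)^{-1}\bar\eta(u,q/(Bs)).
\end{gather*}
Reading $\chi\psi_1$ as zero where $\chi=0$, we define
\begin{equation}\label{F}
F(u,q;\omega)=u+\cL\{\chi\psi_1+(1-\chi)\psi_2\}.
\end{equation}

\begin{lem}\label{mono}
There is a constant $B$, depending only on $\zeta$, for which the following holds for admissible $\omega$.
The function $F$ is continuous in $(u,q,\omega)$ and strictly increasing in each of $u$ and $q$.
It tends to 0 as $u\to0$ and to 1 as $u\to1$.
Moreover, for each fixed $u$:
\begin{itemize}
\item[(a)] $F\to1$ as $q/s\to\infty$ and $F\to0$ as $q/s\to-\infty$, uniformly in $\omega$.
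\item[(b)] Suppose that $v/s\to0$, $\liminf\tau/s^2>1/4$ and $q/\tau^{1/2}\to y\in\mathbb R$. Then $F\to1$ if $u>\Phi(-y)$, and $F\to0$ if $u<\Phi(-y)$.
\end{itemize}
\end{lem}

Fix such a $B$. For $U\in(0,1)$, define
\[
\cZ(q,\omega,U)=-\Phi^{-1}(u),\quad\mbox{where $u$ solves }F(u,q;\omega)=U .
\]
By Lemma \ref{mono}, $\cZ$ is continuous, and $q\mapsto\cZ$ is an increasing bijection of $\mathbb R$.

\begin{thm}\label{exact}
In the model (\ref{gauss}), $\cZ(G,\omega,U_0)$ is exactly $N(0,1)$, for all $(\lambda_k)$ and $(\beta_k)$.
\end{thm}

\noindent{\bf Remark 2.}
Let $\boldsymbol X$ be $N(\boldsymbol\theta,\boldsymbol V)$ with $\boldsymbol V\ne\boldsymbol O$ known.
Then $G=\|\boldsymbol X\|^2-\tr\boldsymbol V-\|\boldsymbol\theta\|^2$ has the form (\ref{gauss}), and $J_l=4\boldsymbol X^T\boldsymbol V^l\boldsymbol X$ is observable.
Theorem \ref{exact} therefore gives an exact monotone randomized pivot for $\|\boldsymbol\theta\|^2$.
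The classical noncentral chi-squared pivot covers the case where $\boldsymbol V$ is a multiple of the identity.

\subsection{Asymptotic normality for arbitrary covariance matrices}

Our statistic is
\[
Z_n(d)=\cZ(\hT-d,\ \widehat\omega,\ U),\qquad d\in\mathbb R .
\]
It is continuous and strictly decreasing in $d$ whenever $\bA\ne\boldsymbol O$.
If $\bA=\boldsymbol O$, we give it the value $\infty$, $0$ or $-\infty$ according to the sign of $\hT-d$.
The following is the main result.

\begin{thm}\label{main}
Assume (C-i) and (C-ii). Then:
\begin{itemize}
\item[(i)] $Z_n(\Delta)\Rightarrow N(0,1)$.
\item[(ii)] $Z_n(\Delta-t_nK)\to\pm\infty$ in probability whenever $t_n\to\pm\infty$.
\item[(iii)] If (C-iii) also holds, then $(\hT-\Delta)/K\Rightarrow N(0,1)$ and, for every bounded sequence $t_n$,
\[
Z_n(\Delta-t_nK)=\frac{\hT-\Delta}{K}+t_n+o_P(1).
\]
\end{itemize}
\end{thm}

Proposition \ref{models} allows arbitrary sequences of Gaussian laws, so (i) implies (\ref{unif}).
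Theorem 3.2 of \cite{YA} is recovered as a special case.

\begin{cor}\label{old}
Under (A-ii), (A-iii) and (A-v),
\[
Z_n(\Delta)=(\hT-\Delta)/\delta+o_P(1)\Rightarrow N(0,1),\qquad Z_n(0)=\hT/\delta+o_P(1).
\]
\end{cor}

\noindent{\bf Remark 3.}
With the choice (\ref{U}), $Z_n$ depends on the order of the observations, as does Scheff\'e's solution \cite{Sc} of the Behrens--Fisher problem.
We have not optimized $B$, and we make no claim about performance at moderate sample sizes.
When (C-iii) fails, part (ii) gives the order of the precision but not its best constant.

\section{Test of high-dimensional correlations}

Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$.
The threshold $d_0$ may depend on $n$. We test (\ref{hyp}) by
\begin{equation}\label{test}
\mbox{rejecting }H_0\iff Z_n(d_0)>z_\alpha .
\end{equation}

\begin{thm}\label{power}
Assume (C-i) and (C-ii). The rejection probability of (\ref{test}) is at most $\alpha+o(1)$ if $\Delta\le d_0$, and at least $\alpha-o(1)$ if $\Delta\ge d_0$.
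It tends to 1 if $(\Delta-d_0)/K\to\infty$.
If (C-iii) also holds, it equals $\Phi\{(\Delta-d_0)/K-z_\alpha\}+o(1)$.
\end{thm}

The test is therefore asymptotically unbiased, and asymptotically similar on the whole boundary $\Delta=d_0$.
For $d_0=0$ it keeps the guarantee of Theorem 4.1 of \cite{YA} under the assumptions of that theorem.

\begin{cor}\label{oldtest}
Assume (A-ii) and (A-iii), and take $U$ independent of the data.
For $d_0=0$, the rejection probability of (\ref{test}) is $\Phi(\Delta/\delta-z_\alpha)+o(1)$.
\end{cor}

\section{Applications}

\subsection{Quantile-unbiased estimation of $\Delta$}

Let $\widehat d(z)$ be the solution of $Z_n(d)=z$, with $\widehat d(z)=\hT$ if $\bA=\boldsymbol O$.

\begin{pro}\label{ci}
Assume (C-i) and (C-ii). For every $z\in\mathbb R$,
\[
P\{\widehat d(z)\le\Delta\}\to\Phi(z)\quad\mbox{and}\quad \widehat d(z)=\Delta+O_P(K).
\]
If (C-iii) also holds, then $\widehat d(z)=\hT-zK+o_P(K)$.
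\end{pro}

In particular, $\widehat d(0)$ is asymptotically median-unbiased, whatever the covariance structure.

\subsection{Confidence interval for $\Delta$}

Let $I=[\widehat d(z_{\alpha/2}),\ \widehat d(-z_{\alpha/2})]$. Under (C-i) and (C-ii),
\[
P(\Delta\in I)\to1-\alpha ,
\]
with limiting error $\alpha/2$ on each side, and the length of $I$ is $O_P(K)$.
The intervals are nested in $\alpha$.
Under (C-iii), the endpoints are $\hT\mp z_{\alpha/2}K+o_P(K)$, as if the variance were known.
The user does not have to decide whether (A-iii) or (A-v) holds.
This is relevant to the microarray data in Section 6 of \cite{YA}, where the diagnostic of that paper indicates that (A-v) fails.

\section{Example}

Take Gaussian data with $p_1=p_2\to\infty$ and $\bSig_1=\bSig_2=(\boldsymbol I+\one\one^T)/2$.
Let $\ell=(p_1+1)/2$ be the largest eigenvalue, with unit eigenvector $\boldsymbol b$.
Let $\bSig_*=c\,\ell\, n^{-1/2}\boldsymbol b\boldsymbol b^T$ for a fixed $c$.
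By (\ref{V0}) below, $\boldsymbol b\boldsymbol b^T$ is an eigenvector of $\cV$ with eigenvalue $\ell^2(1+c^2/n)$, and $\tr(\cV^2)\sim\Psi\sim\ell^4$.
Lemma \ref{joint} gives
\[
(\hT-\Delta)/\delta\Rightarrow(N_1^2-1+2cN_1)/\sqrt2 .
\]
Hence the nominal 5\% test of \cite{YA} has limiting size $0.068$.
At $c=3$, the nominal 95\% interval of that paper has limiting coverage $0.34$.

The models with different $c$ differ only in the correlation $c/\sqrt n$ of one pair of normal variables, so they are contiguous.
The limit law depends on $|c|$, and therefore no bootstrap or other method can estimate it consistently for all $c$.
Nevertheless, $I$ has limiting coverage $1-\alpha$ for every $c$, and its length is $O_P(\ell^2/n)$.

\appendix
\section{Proofs}

We take $\boldsymbol\mu=\boldsymbol0$, since all statistics are translation invariant.
The letter $C$ denotes constants that do not depend on $n$.

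\begin{proof}[Proof of Proposition \ref{models}]
Let $\mathcal S\bM=\bSig_1\bM\bSig_2$ and $\varrho=\lambda_{\max}(\bSig_1)\lambda_{\max}(\bSig_2)$.
Let $\cV_0$ be the value of $\cV$ for Gaussian data.
The formula for Gaussian fourth moments gives
\begin{equation}\label{V0}
\cV_0\bM=\mathcal S\bM+\bSig_*\bM^T\bSig_*,\qquad \tr(\cV_0^2)=\Psi+\Delta^2+2\Upsilon,
\end{equation}
together with $\cV_0\le2\mathcal S$ and $\ip{\bSig_*,\cV_0\bSig_*}\ge\Upsilon$.
Also $\Upsilon\le\varrho\Delta$ and $\Delta\le\Psi^{1/2}$, and (A-iii) implies $\varrho^2=o(\Psi)$.

We have $Eg^2\le1/n$, $Eh^2\le2/n^2$ and $H=nE(h^2\mid\bY_1)$.
So the last two terms in (C-ii) tend to zero if $h^2/Eh^2$ is uniformly integrable.
The first term tends to zero if $g^2/Eg^2$ is uniformly integrable, or if $nEg^2\to0$.

Under (A-ii), write $\bY=\bY^\circ+\bY^\bullet$, where
\[
\bY^\circ=\sum_{r\ne t}\bgam_{1r}\bgam_{2t}^Tw_rw_t,\qquad
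\bY^\bullet=\sum_r\boldsymbol d_r(w_r^2-1),\qquad \boldsymbol d_r=\bgam_{1r}\bgam_{2r}^T .
\]
The two parts are uncorrelated. Their covariance operators are
$\cV^\circ=\cV_0-2\sum_r\boldsymbol d_r\otimes\boldsymbol d_r$ and $\cV^\bullet=\sum_rM_r\boldsymbol d_r\otimes\boldsymbol d_r$.
Hence $\min(1,\inf_r M_r/2)\,\cV_0\le\cV\le C\cV_0$.
A multilinear form of degree two in independent standardized variables with bounded fourth moments has comparable $L^4$ and $L^2$ norms \cite{MOO}.
By (A-ii), these norms are the same as under independence. Thus, for all $\bM$,
\begin{equation}\label{hyper}
E\ip{\bM,\bY^\circ}^4\le C\{E\ip{\bM,\bY^\circ}^2\}^2 .
\end{equation}

{\it Case (a).}
We have $\sum_{r,t}\ip{\boldsymbol d_r,\boldsymbol d_t}^2\le\lambda_{\max}(\bSig_1)^2\tr(\bSig_2^2)$, and the same holds with the blocks exchanged.
By (A-iii) this sum is $o(\Psi)$, so $\tr\{(\cV^\bullet)^2\}=o(\Psi)$ and
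\begin{equation}\label{trV}
\tr(\cV^2)=\Psi+\Delta^2+o(\Psi),\qquad \ip{\bSig_*,\cV\bSig_*}\le C\Upsilon\le C\varrho\Delta=o(\Psi).
\end{equation}
This proves (C-i) and (C-iii) without using (A-v).
With (A-v), it also gives $K/\delta\to1$ and $nEg^2\to0$.
Next, $E(\ip{\bY_1,\bY_2}-\ip{\bY_1^\circ,\bY_2^\circ})^2=o(\Psi)$.
Apply (\ref{hyper}) conditionally on $\bY_1$, and then in an eigenbasis of $\cV^\circ$ with Minkowski's inequality. This yields
\[
E\ip{\bY_1^\circ,\bY_2^\circ}^4\le CE\ip{\bY_1^\circ,\cV^\circ\bY_1^\circ}^2\le C\Psi^2 .
\]
Hence $h^2/Eh^2$ is uniformly integrable.

{\it Cases (b) and (c).}
In case (c), with $c_R=\Var(R_1^2)$, we have $\cV=(1+c_R)\cV_0+c_R\bSig_*\otimes\bSig_*$.
So in both cases $\cV\ge\cV_0/C$ and $n^2K^2\ge(n\Upsilon+\Psi)/C$, which gives (C-i).
Also $\lambda_{\max}(\cV)\le C\varrho+c_R\Delta$ and $n^2K^2\ge4nc_R\Delta^2$, with $c_R=0$ in case (b).
Thus (A-iii) implies (C-iii).

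We claim that the family $\mathcal U$ of all ratios $\ip{\bM,\bY}^2/E\ip{\bM,\bY}^2$ is uniformly integrable.
In case (b), (\ref{hyper}) handles $\bY^\circ$.
For $\bY^\bullet$, expand $\{\sum_rb_r(w_r^2-1)\}^2$ with $\sum_r b_r^2=1$.
Its diagonal part is a convex combination of uniformly integrable variables.
Its off-diagonal part has second moment $2\sum_{r\ne t}b_r^2b_t^2M_rM_t\le C$, and its total mean is at least $\inf_r M_r$.
In case (c), $\ip{\bM,\bY}=R^2(Q-EQ)+(R^2-1)EQ$ for a Gaussian quadratic form $Q$ independent of $R$.
The two terms are uncorrelated, and each has a uniformly integrable normalized square. This proves the claim.

Now $g^2/Eg^2$ belongs to $\mathcal U$ unless $g=0$, and $H/EH$ is a convex combination of members of $\mathcal U$.
Finally, $h^2/Eh^2$ is the product of $H/EH$ and a variable that belongs to $\mathcal U$ conditionally on $\bY_1$.
If this product exceeds $t^2$, then one factor exceeds $t$. So the product is uniformly integrable too.
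\end{proof}

\begin{proof}[Proof of Lemma \ref{rem}]
Fix $i<j$, and let $\delta_{ik}$ be Kronecker's symbol.
Put $a_k=\{n_{(1)}/(n_{(1)}-1)\}^{1/2}(\delta_{ik}-1/n_{(1)})$ on the set containing $i$, and $a_k=0$ elsewhere.
Define $b_k$ in the same way for $j$.
Then $\sum_k a_k^2=\sum_k b_k^2=1$, and the two supports are disjoint.
The variable $k_{ij}$ is the inner product of
\[
\bSig_*+\sum_ka_k^2\bY_k+\sum_{k\ne l}a_ka_l\bx_{1k}\bx_{2l}^T
\]
with the same expression in $b$.
Hence $r_{ij}$ is a sum, over tuples of distinct indices, of the terms below and of their mirror images under $a\leftrightarrow b$.
\[
\begin{array}{l|l|l|c|c}
\mbox{coefficient}&\mbox{variable}&\mbox{second moment}&\mbox{row}&\mbox{column}\\\hline
a_k^2-\delta_{ik}&\ip{\bSig_*,\bY_k}&\ip{\bSig_*,\cV\bSig_*}&n^{-1}&1\\
a_k^2b_r^2-\delta_{ik}\delta_{jr}&\ip{\bY_k,\bY_r}&\tr(\cV^2)&n^{-1}&n^{-1}\\
a_ka_l&\bx_{1k}^T\bSig_*\bx_{2l}&\Upsilon&1&1\\
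a_ka_lb_r^2&\bx_{1k}^T\bY_r\bx_{2l}&\tr(\cV\mathcal S)&1&n^{-1}\\
a_ka_lb_rb_t&\bx_{1k}^T\bx_{1r}\,\bx_{2l}^T\bx_{2t}&\Psi&1&n^{-2}
\end{array}
\]
Up to a constant, ``row'' bounds the sum of the absolute coefficients over tuples for fixed $(i,j)$.
Likewise, ``column'' bounds their sum over $(i,j)$ for a fixed tuple.
To check these bounds, put $\alpha_{ik}=\delta_{ik}+1/n$.
Then $|a_k|\le C\alpha_{ik}$ and $|a_k^2-\delta_{ik}|\le C\alpha_{ik}/n$.
Moreover $\sum_i\alpha_{ik}=\sum_k\alpha_{ik}=2$, and $\sum_i\alpha_{ik}\alpha_{il}=3/n$ for $k\ne l$.

Each variable in the table integrates to zero in each of its observations.
So two variables of the same type are uncorrelated unless their tuples are permutations of each other.
By the Cauchy--Schwarz inequality, each type contributes at most $C\sum t_{ij}^2$ times the product of its last three entries.
Since $\tr(\cV\mathcal S)\le nK\Psi^{1/2}$, the sum of these products is at most
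\[
C(K^2+\Upsilon+K\Psi^{1/2}+\Psi/n^2)=o(n^2K^2).
\]
Write $g_i=g(\bY_i)$ and $h_{ij}=h(\bY_i,\bY_j)$. Taking equal weights gives
\begin{equation}\label{hoef}
(\hT-\Delta)/K=\sum_ig_i+\sum_{i<j}h_{ij}+o_{L^2}(1),
\end{equation}
and the assertion on the variance follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{joint}]
Let $\be_1,\be_2,\dots$ be $N(\boldsymbol0,\boldsymbol I_n)$ vectors, independent of each other and of the data.
Put $a_r=2\be_r^T\bA\one$ for $r\ge0$, and $b_r=\be_r^T\bA\be_r$ for $r\ge1$.
With new independent standard normal variables $N_{rk}$, put $a_r'=\sum_kG_kN_{rk}$ and $b_r'=\sum_k\lambda_k(N_{rk}^2-1)$.
In Steps 1--3 we show that, for fixed $R$,
\begin{equation}\label{finite}
\big(\hT-\Delta,\ a_0,\ (a_r,b_r)_{1\le r\le R}\big)\approx\big(G,\ a_0',\ (a_r',b_r')_{1\le r\le R}\big).
\end{equation}

{\it Step 1: leading terms.}
We have
\[
2A_{ij}=h_{ij}+(g_i+g_j)/n+2\{r_{ij}-(\hT-\Delta)\}/n^2 .
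\]
By Lemma \ref{rem}, $\sum_{i<j}E(2A_{ij}-h_{ij})^2\to0$.
Hence $b_r=\sum_{i<j}e_{ri}e_{rj}h_{ij}+o_{L^2}(1)$.
With $\bar e_r=\sum_ie_{ri}/n$, we also have
\begin{align*}
a_r={}&(1-2/n)\sum_ie_{ri}g_i+\sum_{i<j}(e_{ri}+e_{rj})h_{ij}\\
&+\bar e_r\Big\{\sum_ig_i-2(1-1/n)(\hT-\Delta)\Big\}+\frac2{n^2}\sum_{i<j}(e_{ri}+e_{rj})r_{ij}.
\end{align*}
The second line is $o_{L^2}(1)$ for every $r\ge0$, again by Lemma \ref{rem}.
In particular, under (C-i) alone,
\begin{equation}\label{tight}
E\widehat s^{\,2}=Ea_1^2+Eb_1^2=O(1),\qquad\mbox{where }\widehat s^{\,2}=\widehat J+\widehat\sigma^2 .
\end{equation}
Let $\bc_i=(1,e_{0i},\dots,e_{Ri})^T$.
Up to $o_P(1)$, any linear combination of the left side of (\ref{finite}) has the form
\[
W=\sum_i(\bt^T\bc_i)g_i+\sum_{i<j}(\bc_i^T\bQ\bc_j)h_{ij},
\]
with a fixed vector $\bt$ and a fixed symmetric matrix $\bQ$.

{\it Step 2: replacement.}
Independent centered variables $X_j$ with total variance $\varsigma^2$ satisfy
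\begin{equation}\label{ros}
E\varphi\Big(\sum_jX_j\Big)\le C\Big\{\varphi(\varsigma)+\sum_jE\varphi(X_j)\Big\}.
\end{equation}
This is immediate for $\varsigma\ge1$.
For $\varsigma<1$, split each $X_j$ at $|X_j|=1$ and center both parts.
Then use $\varphi(x+y)\le8(|x|^3+y^2)$, and apply Rosenthal's inequality \cite{R},
$E|\sum X_j|^3\le C(\varsigma^3+\sum E|X_j|^3)$, to the bounded parts.

Replace the $\bY_i$ one at a time by independent $N(\boldsymbol0,\cV)$ elements $\widetilde\bY_i$.
Let $D_i$ and $\widetilde D_i$ be the parts of $W$ involving the $i$th element, before and after its replacement.
Given everything else, they have the same first two moments.
Since $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le\varphi(x)$, the total change in $Ee^{\mathrm iW}$ is at most $\sum_iE\{\varphi(D_i)+\varphi(\widetilde D_i)\}$.

Apply (\ref{ros}) given $\bc_i$ and the $i$th element, and use $\varphi(cx)\le(1+|c|^3)\varphi(x)$.
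The result is a constant times the expression in (C-ii), plus its versions with Gaussian arguments.
For fixed $\bM$, the variable $h(\bM,\widetilde\bY)$ is normal with variance $H(\bM)/n$.
Therefore $nE\varphi(h(\bM,\widetilde\bY))\le C\varphi(H(\bM)^{1/2})$.
Also $E|g(\widetilde\bY)|^3+EH(\widetilde\bY)^{3/2}\le Cn^{-3/2}$.
So the total change tends to zero.

{\it Step 3: the Gaussian statistic.}
For independent $N(\boldsymbol0,\cV)$ elements $\bS_l$, define
\[
\mathcal G(\bt,\bQ)=\frac2{\sqrt n}\sum_lt_l\ip{\bSig_*,\bS_l}+\frac1n\Big\{\sum_{l,l'}Q_{ll'}\ip{\bS_l,\bS_{l'}}-\tr\bQ\,\tr\cV\Big\}.
\]
This is linear in $(\bt,\bQ)$, and its $L^2$ norm is at most $C(\|\bt\|+\|\bQ\|_F)$.
Add $n^{-2}\sum_i(\bc_i^T\bQ\bc_i)(\|\widetilde\bY_i\|_F^2-\tr\cV)$, which has variance $O(1/n)$, to the Gaussian version of $W$.
Given the $\bc_i$, the sum has the law of $\mathcal G(\boldsymbol C^{1/2}\bt,\boldsymbol C^{1/2}\bQ\boldsymbol C^{1/2})$, where $\boldsymbol C=\sum_i\bc_i\bc_i^T/n$.
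Since $\boldsymbol C\to\boldsymbol I$ in probability, $W\approx\mathcal G(\bt,\bQ)$.
Expansion in the basis $(\boldsymbol u_k)$ gives (\ref{finite}).

{\it Step 4: recovering $\widehat\omega$.}
Given the data, the pairs $(a_r,b_r)$, $r\ge1$, are i.i.d.\ Gaussian polynomials of degree at most two.
All $L^k$ norms of such polynomials are comparable, with constants free of the dimension.
So $R^{-1}\sum_{r=1}^Ra_r^ib_r^j$ has conditional variance at most $C_{ij}\widehat s^{\,2(i+j)}/R$.
By (\ref{tight}), this average converges in probability to $E(a_1^ib_1^j\mid\mbox{data})$ as $R\to\infty$, uniformly in $n$.
The same holds in the Gaussian model, given the $N_k$.
Hence (\ref{finite}) remains true when the pairs are replaced by finitely many conditional moments, or by conditional cumulants.

The conditional cumulant generating function of $(a_1,b_1)$ at $(x,y)$ is
\[
2x^2\,\one^T\bA(\boldsymbol I-2y\bA)^{-1}\bA\one+\sum_{k\ge2}\frac{(2y)^k}{2k}\tr(\bA^k).
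\]
Thus $\widehat J_l$ and $\tr(\bA^k)$ are fixed multiples of cumulants.
The corresponding multiples in the Gaussian model are $J_l$ and $\sum_j\lambda_j^k$.
We can include $\widehat v$ as well, because
\[
\widehat v\le\{\tr(\bA^{2k})\}^{1/(2k)}\le\widehat v^{\,1-1/k}\widehat\sigma^{1/k}\le\widehat v+\widehat\sigma/k ,
\]
and likewise for $v$.
We obtain $(\hT-\Delta,\widehat\omega,a_0)\approx(G,\omega,a_0')$.

The variable $J$ is a nonnegative Gaussian polynomial of degree two, with $EJ=1+\sigma^2$.
The Carbery--Wright inequality \cite{CW} gives $P(J\le t\,EJ)\le Ct^{1/2}$, so $J>0$ in every limit.
Finally, (\ref{U}) equals $\Phi(a_0/\widehat J^{1/2})$, while $\Phi(a_0'/J^{1/2})$ is uniform and independent of the $N_k$.
This proves the lemma for the choice (\ref{U}). An independent $U$ can simply be appended.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stein}]
Write $G=\sum_k\{(N_kG_k-2\lambda_k)-\lambda_k(N_k^2-1)\}$, and let $\partial_k=\partial/\partial N_k$.
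Gaussian integration by parts gives
\[
E\Big\{G\psi-\sum_kG_k\partial_k\psi+\sum_k\lambda_k\partial_k^2\psi\Big\}=0 .
\]
We have $\partial_kG=G_k$ and $\partial_kJ=4\lambda_kG_k$. Therefore
\begin{align*}
\partial_k\psi&=G_k(\partial_q+4\lambda_k\partial_J)\psi,\\
\partial_k^2\psi&=2\lambda_k(\partial_q+4\lambda_k\partial_J)\psi+G_k^2(\partial_q+4\lambda_k\partial_J)^2\psi .
\end{align*}
After substitution, the expression in braces is $\cL\psi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mono}]
In this proof $C$ depends only on $\zeta$, and in particular not on $B$.
Write $[x]=(1+x^2)^{1/2}$ and
\[
\rho=v/s\le1,\qquad x=q/(Bs),\qquad y=q/\tau^{1/2},\qquad w=Bs[x].
\]
Abbreviate $\bar f=\bar f(u,x)$ and $f_\varepsilon=f_\varepsilon(u,y)$, and put $m=\bar f(1-\bar f)$.
Let $D_u=u(1-u)\partial_u$ and $D_q=w\partial_q$.
In (\ref{e2})--(\ref{echi}) the orders of differentiation satisfy $i\le1$, $l\le2$ and $k+l\le3$.

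{\it Step 1: the slowly varying piece.}
In the coordinates $(t,a)$ of Section 3.2, $D_u=\partial_t$ and $D_q=\partial_a$. Hence
\begin{equation}\label{slack}
D_u\bar f=D_q\bar f=m=\Lambda'(t+a)\ge\Lambda'(t)e^{-|a|}\ge\frac{u(1-u)}{2[x]} .
\end{equation}
Also $\bar\eta/m=2(1-u+ue^a)/(1+e^a)\le2$.
Every derivative of $\log\Lambda$ is bounded, so $|D_u^i\partial_x^k\bar\eta|\le Cm[x]^{-k}$ for $k\le3$.
Since $\partial_Js=1/(2s)$ and $\partial_Jx=-x/(2s^2)$, we obtain
\begin{equation}\label{e2}
|D_u^i\partial_q^k\partial_J^l\psi_2|\le CB^{-1}m\,s^{-1-2l}w^{-k}.
\end{equation}

{\it Step 2: the smoothed normal test.}
Consider the Poisson kernel
\[
P(t)=1+2\sum_{j\ge1}e^{-\varepsilon j}\cos(\pi jt)=\frac{\sinh\varepsilon}{\cosh\varepsilon-\cos\pi t}.
\]
With $\nu=\Phi(-y)$, we have
\[
2\partial_uf_\varepsilon=P(u-\nu)+P(u+\nu)>0,\qquad 2\partial_\nu f_\varepsilon=P(u+\nu)-P(u-\nu)\le0 .
\]
So $f_\varepsilon$ is a distribution function in $u\in[0,1]$, and it is nondecreasing in $y$.
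As $\varepsilon\to0$, this distribution concentrates at $\nu$, uniformly in $\nu$.
Its density lies between $\tanh(\varepsilon/2)$ and $\coth(\varepsilon/2)$. For $\varepsilon\le1$ it follows that
\begin{equation}\label{odds}
|\Lambda^{-1}(f_\varepsilon)-\Lambda^{-1}(u)|\le\log(5/\varepsilon^2).
\end{equation}

Let $\xi_j(y)=\sin(\pi j\nu)/\{\pi j\Phi'(y)\}$.
For $y\ge0$, it is the product of $\sin(\pi j\nu)/(\pi j\nu)$ and the Mills ratio $\int_0^\infty e^{-yt-t^2/2}dt$.
Their $k$th derivatives are at most $Cj^k[y]^{-k}$ and $C[y]^{-1-k}$ in absolute value.
Since $\xi_j(-y)=\pm\xi_j(y)$, we get $|\xi_j^{(k)}(y)|\le Cj^k[y]^{-1-k}$ for all $y$ and $k\le3$.
Moreover $|D_u^i\{\sin(\pi ju)/(\pi j)\}|\le2u(1-u)$.
Summing over $j$ gives, for $\varepsilon\le1$, $k\le3$ and $l\le2$,
\[
|D_u^i(\varepsilon\partial_\varepsilon)^l\partial_y^k\eta_\varepsilon|\le C\varepsilon^{-4}u(1-u)[y]^{-1-k}.
\]
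On the support of $\chi$ we have $\varepsilon\le1$, $s^2/8\le\tau\le s^2$ and $|y|\ge|x|$.
We also have $\partial_J\varepsilon=-\varepsilon/(10s^2)$ and $\partial_Jy=-y/(2\tau)$.
Together with (\ref{slack}), these facts give, on that support,
\begin{equation}\label{e1}
|D_u^i\partial_q^k\partial_J^l\psi_1|\le C\varepsilon^{-4}m\,s^{-1-2l}(s^2+q^2)^{-k/2}.
\end{equation}

{\it Step 3: the weight.}
The function $\chi$ is smooth in $q$ and twice continuously differentiable in $J$.
It is nonincreasing in $|q|$, and
\begin{equation}\label{weight}
1-\chi\ge\min(1,\varepsilon)\ge\rho .
\end{equation}
A derivative of $\chi$ that involves $q$ vanishes unless $\varepsilon\le1$ and $s/(2\rho)\le|q|\le s/\rho$.
In that region $2|x|\ge B^4\varepsilon^{-5}$, so $s/(2\rho)\le w\le2s/\rho$. Consequently
\begin{equation}\label{echi}
|\partial_q^k\partial_J^l\chi|\le Cs^{-2l}w^{-k},\qquad |\tau\partial_q\chi|+|D_q(\tau\partial_q\chi)|\le C\rho s .
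\end{equation}
In the same region $|\arsinh x|\ge\log(2|x|)\ge\log(5/\varepsilon^2)$.
By (\ref{odds}), $q(\bar f-f_\varepsilon)\ge0$ there, and so $(\partial_q\chi)(f_\varepsilon-\bar f)\ge0$.
Hence $F^\circ=\chi f_\varepsilon+(1-\chi)\bar f$ satisfies
\begin{equation}\label{lead}
D_uF^\circ\ge(1-\chi)m,\qquad D_qF^\circ\ge(1-\chi)m .
\end{equation}

{\it Step 4: the correction terms.}
We have $q\psi_1-\tau\partial_q\psi_1=f_\varepsilon-u$ and $q\psi_2=\bar f-u$.
So (\ref{F}) reads $F=F^\circ+E_1+E_2+E_3$, where
\begin{gather*}
E_1=-(1-\chi)\tau\partial_q\psi_2,\qquad E_2=\cR\{(1-\chi)\psi_2\}+\tau(\partial_q\chi)\psi_2,\\
E_3=\cR(\chi\psi_1)-\tau(\partial_q\chi)\psi_1 .
\end{gather*}
Let $D$ be the identity, $D_u$ or $D_q$.
The four coefficients of $\cR$ do not involve $u$ or $q$.
By admissibility, they are bounded in absolute value by $4vs^2$, $vs^2$, $8v^2s^2$ and $16v^3s^2$.
Hence the bounds $|D\partial_q^k\partial_J^l\psi|\le b\,s^{-1-k-2l}$ for $k+l\le2$ imply $|D\cR\psi|\le29\rho b$.

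By (\ref{e2}), (\ref{echi}) and Leibniz's rule, we may take $b=Cm/B$ for $\psi=(1-\chi)\psi_2$.
By (\ref{e1}), (\ref{echi}) and $w\le B(s^2+q^2)^{1/2}$, we may take $b=CB\varepsilon^{-4}m$ for $\psi=\chi\psi_1$.
The terms containing $\tau\partial_q\chi$ are controlled by the second part of (\ref{echi}). Therefore
\begin{gather*}
|DE_1|\le CB^{-2}(1-\chi)m,\qquad |DE_2|\le CB^{-1}\rho m,\\
|DE_3|\le CB\rho\varepsilon^{-4}m=CB^{-4}\varepsilon m ,
\end{gather*}
and $E_3=0$ when $\varepsilon>1$.
By (\ref{weight}), a sufficiently large $B$ gives
\begin{equation}\label{err}
|D(F-F^\circ)|\le(1-\chi)m/2 .
\end{equation}

{\it Step 5: conclusion.}
Continuity is clear from the formulas.
Strict monotonicity follows from (\ref{lead}) and (\ref{err}).
The limits in $u$ follow from (\ref{err}) with $D$ the identity, since $m\to0$.

For (a), let $q/s\to\infty$. Then $\bar f\to1$ and $m\to0$.
Where $\chi>0$, we have $\rho\le s/q$ and $y\ge q/s$.
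So $\varepsilon\to0$ and $\nu\to0$ there, and hence $f_\varepsilon\to1$.
The case $q/s\to-\infty$ is symmetric.
In (b), $\varepsilon\to0$ and $\chi\to1$, so $F-f_\varepsilon\to0$ and Step 2 applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Fix $u$. The numbers $\sigma$ and $v$ are positive constants, $s\ge\sigma$, and $\varepsilon^{-4}$ is a constant multiple of $s^{4/5}$.
By (\ref{e2}), (\ref{e1}) and (\ref{echi}), the function $\chi\psi_1+(1-\chi)\psi_2$ meets the conditions of Lemma \ref{stein}.
By Lemma \ref{mono}, $F$ takes values in $(0,1)$, and
\[
P\{\cZ(G,\omega,U_0)\ge-\Phi^{-1}(u)\}=P\{U_0\le F(u,G;\omega)\}=EF(u,G;\omega)=u.\qedhere
\]
\end{proof}

\begin{proof}[Proofs of Theorem \ref{main} and Corollary \ref{old}]
The function $F$ is unchanged when $q,\sigma,v$ are multiplied by $c>0$, $\kappa$ by $c^3$ and $J_l$ by $c^{l+1}$.
We may therefore rescale the data so that $K=1$.
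It suffices to argue along subsequences on which the vectors in Lemma \ref{joint} converge in law.
On such a subsequence $v\to v_\infty$ for some $v_\infty\ge0$.
Also $P(\bA=\boldsymbol O)\to0$, since $J>0$ in the limit.

Suppose first that $v_\infty>0$.
The common limit lies in the set on which $\cZ$ is defined and continuous.
Thus $Z_n(\Delta)$ has the same limit as $\cZ(G,\omega,U_0)$, which is $N(0,1)$ by Theorem \ref{exact}.

Suppose next that $v_\infty=0$, as is always the case under (C-iii). Then
\[
E\tau=1,\qquad \Var(\tau)=16\sum_k\lambda_k^2(\beta_k^2+2\lambda_k^2)\le16v^2\to0 .
\]
Since $s^2=\tau+2\sigma^2$ and $\sigma^2\le1$, we get $v/s=o_P(1)$ and $\tau/s^2\ge1/3-o_P(1)$.
By Lemma \ref{joint}, the same statements hold for $\widehat\omega$.
For bounded $t_n$, Lemma \ref{mono}(b) and tightness give
\[
\cZ(G,\omega,U_0)=G+o_P(1),\qquad Z_n(\Delta-t_n)=\hT-\Delta+t_n+o_P(1).
\]
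The first relation and Theorem \ref{exact} show that $G\Rightarrow N(0,1)$, and hence $\hT-\Delta\Rightarrow N(0,1)$.
This completes the proof of (i) and (iii).

For (ii), the relations (\ref{hoef}) and (\ref{tight}) give $(\hT-\Delta+t_n)/\widehat s\to\pm\infty$ in probability.
Since $U$ is tight in $(0,1)$, Lemma \ref{mono}(a) applies.
If $U$ is independent of the data, this argument uses only (C-i).

The corollary follows from (iii) with $t_n=0$ and $t_n=\Delta/K$, together with Proposition \ref{models}(a).
\end{proof}

\begin{proof}[Proofs of Theorem \ref{power} and Corollary \ref{oldtest}]
By monotonicity, $Z_n(d_0)\le Z_n(\Delta)$ if $\Delta\le d_0$, and the reverse inequality holds if $\Delta\ge d_0$.
The first assertions of the theorem thus follow from Theorem \ref{main}(i).
The others follow from parts (ii) and (iii), along subsequences on which $(\Delta-d_0)/K$ converges in $[-\infty,\infty]$.

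For the corollary, pass to a subsequence on which $\Delta/\delta$ converges in $[0,\infty]$.
If the limit is finite, Corollary \ref{old} applies.
If it is infinite, (\ref{trV}) gives (C-i) and $K^2\le C(\delta^2+\delta\Delta)=o(\Delta^2)$.
The proof of Theorem \ref{main}(ii) then shows that $Z_n(0)\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ci}]
When $\bA\ne\boldsymbol O$, the inequality $\widehat d(z)\le d$ is equivalent to $Z_n(d)\le z$.
So the first two assertions follow from Theorem \ref{main}(i) and (ii).
By monotonicity, the expansion in Theorem \ref{main}(iii) holds uniformly for $t_n$ in compact sets.
Evaluating it at $t_n=\{\Delta-\widehat d(z)\}/K=O_P(1)$ gives the last assertion.
\end{proof}

\end{document}
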